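# A Short Proof of the Convex Capacity Bounds for the Binary Energy Harvesting Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shemuel, Sabag and Permuter showed that the capacity of the noiseless binary energy harvesting channel, with a unit battery and i.i.d. Bernoulli($\eta$) arrivals, is the common limit of two sequences of convex programs, one bounding it from below and one from above. Their proof relies on the theory of finite-state channels with feedback. We prove the same result from the coding theorem for memoryless channels, Fano's inequality and basic facts on finite Markov chains. Every code is described by transmission attempts that are conditionally independent of the battery. A single entropy inequality for such attempts gives the upper bound, and its equality case gives the lower bound. We recover the known $O(\log N/N)$ estimate of the gap between the programs of order $N$, and show that for each fixed $\eta>0$ the gap in fact decays exponentially in $N$.

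**Index Terms**—channel capacity, convex optimization, energy harvesting, $Q$-graphs.

## I. Introduction

An energy-harvesting (EH) transmitter can spend only the energy that it has already collected. Its battery is therefore a channel state that has memory, depends on the inputs, and is hidden from the receiver. For the Gaussian channel with an unlimited battery, the constraint reduces to an average power constraint [1]. For finite batteries, multi-letter capacity formulas are given in [2], [3].

The binary EH channel (BEHC) is the basic finite-battery model: the battery holds one unit, a $1$ costs one unit, and there is no noise. Tutuncuoglu, Ozel, Yener and Ulukus [4] observed that the channel renews after each $1$. They obtained a capacity formula with an auxiliary variable of infinite cardinality, together with numerical bounds. Shemuel, Sabag and Permuter [5] then made the capacity computable. Using the $Q$-graph method [6], they constructed convex programs with values $a_N$ and $b_N$, and proved that $a_N\le C_{\rm BEHC}\le b_N$ and $b_N-a_N\to0$.

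To our knowledge, the proof in [5] is the only one available. Its lower bound verifies the BCJR-invariance hypothesis of a general achievability theorem from [7]. Its upper bound recasts a boosted channel as a finite-state channel and invokes the directed-information converse of [7]. It then shortens the auxiliary history by two Markov-chain lemmas, reduces the auxiliary alphabet, and passes to a limit of approximately stationary distributions.

In this work, we prove the same bounds without these steps and without using any result of [4]–[7]. The proof rests on three observations.

1. If the encoder's attempts to send a $1$ are conditionally independent of the battery, then the information rate is at most the objective of the program, evaluated at the time-averaged distribution. For the policies of the lower bound, this holds with equality.
2. Every code has such attempts. It suffices to add fictitious attempts, at the right rate, in the slots where the battery is empty.
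3. A fixed suffix returns the boosted system to its starting point, so the time-averaged distribution is exactly stationary.

A truncation inequality then gives the gap estimate of [5], and in a few more lines an exponential estimate that does not appear there.

Several ingredients are due to earlier work. The two programs, the boosted battery, the reading of the auxiliary variable as the time since the last attempt, and the idea of comparing the programs by copying a policy are from [5]. The renewal property is from [4]. The fictitious attempts are an explicit instance of the functional representation idea [8, App. B]. They replace the general reduction in [7] to Shannon strategies [9]. Optimizing over stationary state–action frequencies is classical [10].

Section II defines the channel and the two $Q$-graph systems, and Section III states the results. Section IV derives the convex programs. Section V proves the bounds and their convergence, and Section VI concludes.

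## II. Preliminaries and the Channel Model

### A. Notation and Standard Facts

We write $X^t=(X_1,\dots,X_t)$, $[j:k]=\{j,\dots,k\}$ and $\bar p=1-p$. Logarithms are in base $2$, and $H_2$ is the binary entropy function. Statements about conditional probabilities refer to conditioning events of positive probability.

Besides elementary properties of entropy, we use the following textbook facts.

- A discrete memoryless channel (DMC) achieves every rate below the mutual information of any input distribution [11, Ch. 7].
- If $M$ is uniform on $K$ values and is decoded from $Y$ with error probability $P_e$, then $I(M;Y)\ge(1-P_e)\log K-1$ (Fano's inequality).
- A finite Markov chain has a stationary distribution, which is unique if some state is accessible from every state. When it is unique, the time averages of the chain's distributions converge to it from any start [12, App. A].

### B. The Energy-Harvesting Communication Model

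Fix $\eta\in[0,1]$, and let the arrivals $E_t$ be i.i.d. Bernoulli($\eta$), independent of the message $M$. The input $X_t$ and the battery $S_t$ are binary and satisfy
$$X_t\le S_{t-1},\qquad S_t=\max\{S_{t-1}-X_t,\,E_t\}.$$
The encoder chooses $X_t$ from $M$ and $S_0,\dots,S_{t-1}$, and the decoder sees only $X^n$. The capacity under the average error criterion is denoted by $C_{\rm BEHC}$.

In [5] the battery is initially empty. The first slot then carries a $0$ and leaves a Bernoulli($\eta$) battery. We discard that slot and take $S_0\sim\text{Bernoulli}(\eta)$, independent of $M$ and of the arrivals.

### C. The Two $Q$-Graph Systems

The bounds of [5] are defined by a *lower system* of order $N\ge0$ and an *upper system* of order $N\ge1$. In both, the state is $(S,U,Q)$ with $S\in\{0,1\}$ and $0\le U\le Q\le N$. We call $Q$ the *node*. An action $A\in\{0,1\}$ is either an *attempt* ($A=1$) or a *wait* ($A=0$). The lower system must attempt at node $N$.

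Given $A$ and a new arrival $E$, one step produces $X=AS$ and
$$
Q^+=\begin{cases}0,&X=1,\\ Q+1,&X=0,\ Q<N,\\ 0,&X=0,\ Q=N\ \text{(lower)},\\ N,&X=0,\ Q=N\ \text{(upper)},\end{cases}
\qquad
U^+=\begin{cases}0,&A=1,\\ U+1,&A=0,\ Q<N,\\ 1,&A=0,\ Q=N.\end{cases}
$$
The new battery is $S^+=\max\{S-X,E\}$, with one exception: the upper system is *boosted* to $S^+=1$ whenever $Q^+=N$.

A *policy* is a conditional distribution $P(a|u,q)$. It turns $(S,U,Q)$ into a Markov chain, and $\mathcal P_\pi$ denotes the set of policies for which this chain has a unique stationary distribution $\pi$.

Given $(U,Q)$, the variables $U^+$ and $A=\mathbb 1\{U^+=0\}$ determine each other. Hence these are exactly the policies $P(u^+|u,q)$ of [5], and
$$I(U^+,U;X|Q)=I(U,A;X|Q).$$
Finally, define
$$
z(u,q)=\begin{cases}0,&q=N\text{ in the upper system},\\ \bar\eta^{\,u+1},&\text{otherwise}.\end{cases}
$$

## III. Main Results

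The following theorems hold for every $\eta\in[0,1]$. In the first two, mutual information is evaluated under the stationary distribution of the policy.

**Theorem 1 (Convex Lower Bound [5, Th. 2]).** *Let $N\ge0$. Every policy of the lower system belongs to $\mathcal P_\pi$ and satisfies $\pi(S=0|u,q)=z(u,q)$ and*
$$C_{\rm BEHC}\ge I(U^+,U;X|Q).$$
*The maximum $a_N$ of the right-hand side over all policies is the value of the convex program (2) for the lower system.*

**Theorem 2 (Convex Upper Bound [5, Th. 3]).** *Let $N\ge1$. Every policy in $\mathcal P_\pi$ of the upper system satisfies $\pi(S=0|u,q)=z(u,q)$, and*
$$C_{\rm BEHC}\le b_N\triangleq\sup_{\mathcal P_\pi}I(U^+,U;X|Q).$$
*Moreover, $b_N$ is the value of the convex program (2) for the upper system.*

The statement in [5] also allows $N=0$. The only node is then the one at which the battery is declared full, and the bound is the trivial $C_{\rm BEHC}\le1$.

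**Theorem 3 (Convergence).** *For every $N\ge1$,*
$$b_N-a_N\le\psi(N)\triangleq\max_{p\in[0,1]}\frac{H_2(p)}{Np+1}\le\frac{\log(eN)}{N},$$
*so both sequences converge to $C_{\rm BEHC}$. If $\eta>0$, then also*
$$b_N-a_N\le(1-\theta)^N,$$
*where $\theta\in(0,\frac12)$ is the smallest root of $H_2(p)=C_{\rm BEHC}\,\bar p$.*

The convergence and the estimate $\psi(N)$ are [5, Th. 6 and Remark 2]. The exponential estimate shows that, for fixed $\eta>0$, precision $\epsilon$ is reached with $N=O(\log(1/\epsilon))$.

## IV. Convex Optimization Formulations

We treat both systems together. The first lemma shows that a step preserves the property that the battery is empty with probability $z(U,Q)$.

**Lemma 1.** *Consider one step of either system. Let $G$ be a random variable that determines $(U,Q)$, and let $E$ be independent of $(G,S,A)$. If $P(S=0|G,A)=z(U,Q)$, then*
$$P(S^+=0|G,A,X)=z(U^+,Q^+).$$

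*Proof.* If the step is boosted, both sides are $0$. Suppose that it is not. If $A=1$, then $S-X=0$ and $U^+=0$, so both sides equal $\bar\eta$. If $A=0$, then $Q<N$, and $X=0$ adds nothing to the conditioning. In this case $S^+=0$ exactly when $S=E=0$, which has conditional probability $\bar\eta^{\,U+1}\bar\eta=z(U^+,Q^+)$. ∎

Let $v$ be a distribution on the triples $(u,q,a)$ allowed in the system. Define $P_v$ by drawing $(U,Q,A)\sim v$, drawing $S$ with $P(S=0|U,Q,A)=z(U,Q)$, and performing one step. The joint distribution $P_v$ is linear in $v$. Under $P_v$, let
$$J(v)\triangleq I(U,A;X|Q)=H(X|Q)-\sum_{u,q}v(u,q,1)\,H_2\big(z(u,q)\big).\tag{1}$$
We call $v$ *balanced* if $(U^+,Q^+)$ and $(U,Q)$ have the same distribution under $P_v$. The program is

$$\boxed{\ \text{maximize } J(v)\quad\text{subject to } v \text{ balanced.}\ }\tag{2}$$

The programs in [5, Sec. IV] are the same, with the entries of $P_v$ as their variables.

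**Lemma 2.** *In either system, (2) is a convex program, its maximum is attained, and its value is $\sup_{\mathcal P_\pi}I(U^+,U;X|Q)$. The stationary joint distribution of a policy in $\mathcal P_\pi$ is $P_v$ for a balanced $v$; in particular, $\pi(S=0|u,q)=z(u,q)$. In the lower system, every policy is in $\mathcal P_\pi$.*

*Proof.* The balanced distributions form a polytope. The term $H(X|Q)$ is continuous and concave in the distribution of $(X,Q)$, and the sum in (1) is linear. Hence $J$ is continuous and concave.

By Lemma 1 with $G=(U,Q)$, if $v$ is balanced, then the distribution of $(S,U,Q)$ under $P_v$ is stationary for the policy $v(a|u,q)$. Conversely, every policy arises from a balanced $v$: take a stationary distribution of the finite chain $(U,Q)\to(U^+,Q^+)$ in which $A$ follows the policy and $X\sim\text{Bernoulli}\big(A(1-z(U,Q))\big)$. For a policy in $\mathcal P_\pi$, uniqueness identifies its stationary joint distribution with $P_v$.

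It remains to show that the restriction to $\mathcal P_\pi$ does not change the supremum. Every step into node $0$ is an attempt and leads to the state $(E,0,0)$. Thus a policy is in $\mathcal P_\pi$ if such a step can be reached from every state. In the lower system, this is always so.

In the upper system, it is so if the policy attempts with positive probability at $(u,q)=(1,N)$. Indeed, a long enough string of zeros leads there with a full battery. Therefore every balanced $v$ with $v(1,N,1)>0$ has its policy in $\mathcal P_\pi$. The fair-coin policy gives one such $v_0$, since $N+1$ waits lead to $(1,N)$ from any state. Every balanced $v$ is the limit of the mixtures $\bar\delta v+\delta v_0$ as $\delta\downarrow0$, and $J$ is continuous. ∎

## V. Proofs of Main Results

By Lemma 2, only the inequalities remain to be proved. Both capacity bounds follow from the next lemma.

**Definition 1.** Consider a finite random variable $M$ and $n$ steps of either system, started from $(S_0,0,0)$ with $S_0\sim\text{Bernoulli}(\eta)$ independent of $M$. Let $G_t=(M,A^t,X^t)$. The run is *blind* if, for every $t$,

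- $A_t$ is conditionally independent of $S_{t-1}$ given $G_{t-1}$, and
- $E_t$ is independent of $(G_{t-1},S_{t-1},A_t)$.

**Lemma 3.** *For a blind run, let $T$ be uniform on $[1:n]$ and independent of the run, and let $v_n$ be the distribution of $(U_{T-1},Q_{T-1},A_T)$. Then*
$$I(M;X^n)\le nJ(v_n).\tag{3}$$
*Equality holds if, for every $t$,*

1. *$P(X_t=1|X^{t-1})=r(Q_{t-1})$ for a function $r$ that does not depend on $t$, and*
2. *$A_t$ is a function of $(M,X^{t-1})$.*

*Furthermore, $v_n$ is balanced if $(U_n,Q_n)=(0,0)$ almost surely.*

*Proof.* We have $P(S_0=0|G_0)=z(0,0)$. If $P(S_{t-1}=0|G_{t-1})=z(U_{t-1},Q_{t-1})$, then blindness gives
$$P(S_{t-1}=0|G_{t-1},A_t)=z(U_{t-1},Q_{t-1}),\tag{4}$$
and Lemma 1 gives $P(S_t=0|G_t)=z(U_t,Q_t)$. By induction, (4) holds for all $t$. In particular, step $T$ of the run has distribution $P_{v_n}$. Now
$$
\begin{aligned}
\tfrac1nI(M;X^n)&\overset{(a)}=H(X_T|X^{T-1},T)-H(X_T|M,X^{T-1},T)\\
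&\overset{(b)}\le H(X_T|Q_{T-1})-H(X_T|G_{T-1},A_T,T)\\
&\overset{(c)}=H(X_T|Q_{T-1})-H(X_T|U_{T-1},Q_{T-1},A_T)=J(v_n).
\end{aligned}
$$
Step (a) is the chain rule. Step (b) holds because $Q_{t-1}$ is a function of $X^{t-1}$ and conditioning reduces entropy. Conditions 1 and 2 give equality in its first and second terms, respectively. Step (c) follows from (4) and $X_t=A_tS_{t-1}$.

Finally, if $(U_n,Q_n)=(0,0)=(U_0,Q_0)$, then $(U_T,Q_T)$ and $(U_{T-1},Q_{T-1})$ have the same distribution, so $v_n$ is balanced. ∎

### A. Proof of Theorem 1 – Lower Bound on $C_{\rm BEHC}$

Fix a policy of the lower system, with stationary joint distribution $P_v$. Let $M$ be a table of independent bits $M(t,u,q)$, $t\in[1:n]$, each equal to $1$ with probability $P(A=1|u,q)$. The encoder sets
$$A_t=M(t,U_{t-1},Q_{t-1}),\qquad X_t=A_tS_{t-1}.$$
This is feasible on the BEHC, since the lower system has the true battery. By induction, $A_t$ is a function of $(M,X^{t-1})$. Hence the run is blind and satisfies Condition 2.

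Each slot uses new bits of the table, so $(S_t,U_t,Q_t)$ is the Markov chain of the policy. At every visit to node $0$, this chain restarts from its initial distribution, independently of the past. If $Q_{t-1}=q$, then the last such visit was at time $t-1-q$, and only zeros have been sent since. Hence
$$P(X_t=1|X^{t-1})=P\big(X_{q+1}=1\,\big|\,X^q=(0,\dots,0)\big),$$
which is Condition 1. Lemma 3 gives $I(M;X^n)=nJ(v_n)$.

In slot $n+1$, let the encoder send $X_{n+1}=S_n$. The battery then equals $E_{n+1}$, which is independent of the past. Successive blocks of $n+1$ slots are therefore uses of a DMC whose input is the table and whose output is $X^n$. Consequently,
$$C_{\rm BEHC}\ge\frac{n}{n+1}J(v_n).$$
The stationary distribution is unique, so the time averages $v_n$ converge to $v$. By continuity, $C_{\rm BEHC}\ge J(v)$. ∎

### B. Proof of Theorem 2 – Upper Bound on $C_{\rm BEHC}$

Take any BEHC code of length $n$, with a uniform message $M$ on $K$ values and error probability $P_e$. We turn it into a blind run of the upper system without changing $(M,X^n)$.

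*Step 1 (Boosting).* Extend $X^n$ by $N$ zeros followed by a $1$, to length $L=n+N+1$. Compute $Q_t$ from these symbols by the rule of the upper system, starting from $Q_0=0$. Let $\tilde S_0=S_0$ and
$$\tilde S_t=\begin{cases}1,&Q_t=N,\\ \max\{\tilde S_{t-1}-X_t,E_t\},&\text{otherwise}.\end{cases}$$
By induction, $\tilde S_t\ge S_t$ for $t\le n$. Also $\tilde S_{L-1}=1$, because $Q_{L-1}=N$. Hence $X_t\le\tilde S_{t-1}$ for all $t\le L$.

*Step 2 (Fictitious attempts).* Suppose that $A^{t-1}$, and hence $G_{t-1}$, has been defined. Let
$$\alpha_t=P(X_t=1|G_{t-1},\tilde S_{t-1}=1),$$
with $\alpha_t=0$ if the conditioning event is null. If $\tilde S_{t-1}=1$, set $A_t=X_t$. If $\tilde S_{t-1}=0$, draw $A_t\sim\text{Bernoulli}(\alpha_t)$ using new randomness.

In both cases $X_t=A_t\tilde S_{t-1}$. With $U_t$ computed from the actions, we thus have a run of the upper system with battery $\tilde S_t$. By construction,
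$$P(A_t=1|G_{t-1},\tilde S_{t-1})=\alpha_t,$$
which depends on $G_{t-1}$ alone. Moreover, $(G_{t-1},\tilde S_{t-1},A_t)$ is determined by $M$, $S_0$, $E^{t-1}$ and the added randomness, so it is independent of $E_t$. The run is therefore blind.

*Step 3 (Single-letter bound).* Since $X_L=1$, the run ends at $(U_L,Q_L)=(0,0)$, so $v_L$ is balanced. Fano's inequality, Lemma 3 and Lemma 2 give
$$(1-P_e)\log K-1\le I(M;X^L)\le L\,J(v_L)\le(n+N+1)\,b_N.$$
Dividing by $n$ and letting $n\to\infty$ with $P_e\to0$ proves $C_{\rm BEHC}\le b_N$. ∎

### C. Proof of Theorem 3 – Convergence to $C_{\rm BEHC}$

Let $v$ maximize (2) for the upper system of order $N$. For $k\in[0:N]$, define
$$m_k=P_v(Q\ge k),\qquad p_k=P_v(X=1|Q\ge k),$$
with $p_k=1$ if $m_k=0$. For $k<N$, the event $\{Q^+\ge k+1\}$ equals $\{Q\ge k,\,X=0\}$. Balance therefore gives
$$m_{k+1}=m_k\bar p_k.\tag{5}$$

**Lemma 4 (Truncation).** *For every $k\in[0:N]$,*
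$$b_N\le(1-m_k\bar p_k)\,a_k+m_kH_2(p_k).\tag{6}$$

*Proof.* Write $b_N=\sum_qP_v(Q=q)\,I(U,A;X|Q=q)$. The terms with $q\ge k$ sum to at most $m_kH(X|Q\ge k)=m_kH_2(p_k)$. It suffices to bound the terms with $q<k$ by $Za_k$, where $Z=1-m_k\bar p_k$. This is trivial if $k=0$ or $m_k=1$, so assume otherwise. Then $Z>0$.

Define a measure $w$ on the triples of the lower system of order $k$ by
$$w(u,q,a)=v(u,q,a)\quad(q<k),\qquad w(u,k,1)=P_v(U^+=u,\,Q=k-1,\,X=0).$$
The mass of $w$ at node $k$ is the probability under $P_v$ of entering $\{Q\ge k\}$. By balance, this equals the probability $m_kp_k$ of leaving that set. Thus $w$ has total mass $Z$.

At nodes below $k$, the two systems have the same $z$ and the same transitions of $(U,Q)$. Hence, under $w$, the inflow to a pair $(u,q)$ equals its mass for $1\le q<k$ because $v$ is balanced, and for $q=k$ by definition. Since a step conserves total mass, the same holds at the only remaining pair, $(0,0)$. So $w/Z$ is balanced. As $w$ agrees with $v$ below node $k$, the terms with $q<k$ sum to at most $ZJ(w/Z)\le Za_k$. ∎

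*The uniform estimate.* Taking $k=N$ in (6) gives
$$b_N-a_N\le m_NH_2(p_N).\tag{7}$$
By (5), each node $q<N$ has probability
$$m_q-m_{q+1}=m_qp_q=P_v(Q\ge q,\,X=1)\ge m_Np_N.$$
Summing over all nodes yields $1\ge m_N(Np_N+1)$, so (7) is at most $\psi(N)$. Bounding $H_2(p)$ by the cross-entropy with Bernoulli$\big(\frac1{N+1}\big)$ gives
$$H_2(p)\le p\log N+\log\Big(1+\frac1N\Big)\le(Np+1)\frac{\log(eN)}{N}.$$
Since $a_N\le C_{\rm BEHC}\le b_N$, both sequences converge to $C_{\rm BEHC}$.

*The exponential estimate.* Let $\eta>0$. Then $C_{\rm BEHC}\ge a_1>0$, because a fair coin at node $0$ gives $I(A;X|Q=0)>0$. Hence $H_2(p)-C_{\rm BEHC}\,\bar p$ is negative at $p=0$ and positive at $p=\frac12$, so $\theta\in(0,\frac12)$.

Theorems 1 and 2 give $a_k\le C_{\rm BEHC}\le b_N$. Substituting $a_k\le b_N$ in (6) yields
$$m_kH_2(p_k)\ge b_N\,m_k\bar p_k\ge C_{\rm BEHC}\,m_k\bar p_k.$$
Therefore $p_k\ge\theta$ for every $k$. By (5), $m_N\le(1-\theta)^N$, and (7) completes the proof. ∎

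## VI. Conclusion

The convex lower and upper bounds on the capacity of the noiseless BEHC are the equality case and the general case of the single inequality (3). Comparing the upper program with its own truncations shows that the bounds meet, exponentially fast when $\eta>0$.

The argument depends on the fact that an attempt empties a unit battery whether or not it succeeds, and on the receiver seeing every $1$. It does not address larger batteries or noisy channels.
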